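\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{\bf Closed-form estimation inside the parameter space:\\ a classification of exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best-known closed-form estimators for the gamma and beta distributions always take values in the parameter space. We determine which univariate exponential families with at least two parameters have such an estimator. Transformed-score equations provide one if and only if the parameter space is unrestricted, or there are exactly two parameters, the sufficient statistic traces the whole boundary of an unbounded convex set, and the parameter space is a translate of its cone of outer normals. For analytic families, under two conditions met by the standard models, the answer is the same for all rational functions of sample means of analytic statistics. The main tool is a localization theorem, valid in every dimension, showing that consistency forces a rational estimator to reproduce certain parameters that define no distribution. With three or more parameters, the worst-case probability that every candidate in a finite grid of transformations fails is asymptotically at least one half. Among hierarchical polynomial models in several variables, exactly the Gaussian ones have a rational estimator that never fails. For the beta distribution we find all transformations that never fail; the recently proposed $r$-family has this property exactly when $r\geq1$.
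\end{abstract}

\section{Introduction}
\noindent
A closed-form estimator is meant to be used without supervision, so it should return a probability distribution whatever the data are. A negative shape parameter or an indefinite concentration matrix defines no fitted model. It cannot even start a Fisher-scoring step, because the likelihood is undefined there. In a regular exponential family, maximum likelihood (ML) is free of this difficulty \citep{BN1978}.

For a few models, explicit estimators are free of it too. The gamma estimators of \citet{YeChen2017} are positive as soon as two observations differ. \citet{ChenXiao2025} proved the same property for their beta estimators and for those of \citet{Tamae2020}. The Dirichlet estimators compared by \citet{OT2026} are positive almost surely. Each of these facts is verified from the particular formula.

General constructions come without such a guarantee. Linear estimating equations for exponential families arise from moment recursions \citep{Cobb1983}, from score matching \citep{Hyvarinen2007}, and from Stein's method of moments \citep{Ebner2025,NagaiYano2026}. \citet{Ebner2025} point out that the solution may leave the parameter space, and they treat the matter one example at a time. The same problem is noted by \citet{FL2015} for Gaussian concentration models and by \citet{Iwasaki2026} for polynomial exponential families. These observations concern given estimators. They leave open whether a better choice of equations would remove the problem.

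Our starting point is the work of \citet{Vila2025}, who obtain a linear estimating equation for the beta parameters from any smooth monotone transformation. They propose a family of estimators indexed by $r>0$, discard the values of $r$ whose estimates are not admissible, and select among the others by the likelihood. They close by noting that other models would need new transformations and a separate analysis. Since their transformations are arbitrary, one can ask for which models some choice of them is always admissible. One can then ask whether more complicated formulas do better. We know of no earlier answer to either question.

In this paper, we
\begin{enumerate}[(i)]
\item classify the univariate exponential families that have an admissible transformed-score estimator, and show for analytic families, under two further conditions, that rational functions of sample means add no new case (Theorem \ref{thm:main});
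\item show that, with three or more parameters and a restricted parameter space, selection over a finite grid is left with no candidate with worst-case probability at least $1/2-o(1)$ (Theorem \ref{thm:half});
\item prove that a hierarchical polynomial model on $\R^m$ has an admissible rational estimator if and only if it is Gaussian (Theorem \ref{thm:poly});
\item find all admissible pairs of transformations for the beta distribution, and locate the threshold $r=1$ in the family of \citet{Vila2025} (Theorem \ref{thm:beta} and Corollary \ref{cor:r}).
\end{enumerate}

For instance, multiply the beta density by $e^{\gamma x}$, with $\gamma$ unknown. The ML estimator still exists almost surely, but no consistent estimator obtained from sample means by the four arithmetic operations is admissible, whichever statistics are averaged.

The reason is that such estimators are local: they fit the shape of a density near a mode without registering that it cannot be normalized. The locality of score matching is well known, and \citet{Koehler2023} study its cost in efficiency. For rational estimators locality is not built in, and we derive it from consistency (Theorem \ref{thm:local}).

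The paper is organized as follows. Section \ref{sec:prel} contains the definitions. In Section \ref{sec:convex}, we construct admissible estimators for a class of two-parameter families. In Section \ref{sec:local}, we prove the localization theorem. Section \ref{sec:class} gives the univariate classification, and Section \ref{sec:multi} treats several variables. In Section \ref{sec:beta}, we return to the beta distribution. Section \ref{sec:concl} contains concluding remarks, and the Appendix collects auxiliary results.

\section{Exponential families and admissible estimators}\label{sec:prel}
\noindent
Let $\X\subset\R^m$ be open and connected. Let $h:\X\to(0,\infty)$ and $T:\X\to\R^d$ be continuous, with $1,T_1,\ldots,T_d$ linearly independent. We consider the distributions $\PP_\theta$ with densities
\[
f(x;\theta)\propto h(x)\exp\{\theta^\top T(x)\},\quad x\in\X,\ \theta\in\Theta .
\]
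Here $\Theta$ is the interior of the set of $\theta$ for which the right-hand side is integrable, and it is assumed to be nonempty.

We write $\C$ for the recession cone of the closure $\overline\Theta$ \citep[Section 8]{Rockafellar1970}. It is the closed convex cone of all limits $\lim\varepsilon_j\theta_j$ with $\theta_j\in\overline\Theta$ and $\varepsilon_j\downarrow0$. For $\theta_0\in\Theta$, the ray $\theta_0+\lambda\eta$, $\lambda\geq0$, stays in $\Theta$ if $\eta\in\C$, and it eventually leaves $\overline\Theta$ if $\eta\notin\C$.

\begin{definition}\label{def:rational}
Let $H:\X\to\R^k$ be measurable and integrable under every $\PP_\theta$, with one component equal to $1$. Let $U:\R^k\to\R^d$ and $Q:\R^k\to\R$ be homogeneous polynomials of the same degree $q\geq1$ such that
\begin{equation}\label{eq:fisher}
U(\E_\theta H)=\theta\,Q(\E_\theta H),\quad\theta\in\Theta .
\end{equation}
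We call
\[
\widehat\theta(F)=\frac{U(\int H\dd F)}{Q(\int H\dd F)}
\]
a \emph{rational estimator}. It is \emph{well defined} if the denominator is nonzero for every distribution $F$ on $\X$ that has a density and makes $H$ integrable. It is \emph{admissible} if, in addition, $\widehat\theta(F)\in\Theta$ for all such $F$.
\end{definition}

The estimate from a sample is the value at the empirical distribution. Homogeneity is no restriction, since $H$ contains the constant. For a well-defined estimator, \eqref{eq:fisher} is equivalent to strong consistency. The class contains the solutions of unbiased linear estimating equations, their two-step generalized method of moments combinations, and consistent formulas built from sample covariances and matrix inverses. As in \citet{Vila2025}, the word ``admissible'' refers to the range of the estimator and has no decision-theoretic meaning.

\begin{remark}\label{rem:samples}
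Definition \ref{def:rational} is related to samples in two ways. First, suppose that $\widehat\theta(F)\notin\overline\Theta$ for some $F$ with a density. By the law of large numbers, the estimate lies outside $\overline\Theta$ with positive probability under $F$ for all large $n$. By absolute continuity, the same holds under every $\PP_\theta$.

Second, let $m=1$, let $H$ be continuous, and let $F$ have a density that is positive exactly on an interval. By the averaging theorem of \citet{SZ1984}, for all large $n$ the integral $\int H\dd F$ equals the average of $H$ over some $n$ distinct points. Only such $F$ are used in the negative parts of Theorem \ref{thm:main}. For continuous $H$, those parts therefore exclude estimators that are defined and lie in $\Theta$ for every sample with sufficiently many distinct values.
\end{remark}

\begin{definition}\label{def:peak}
Let $x_0$ be a point of the closure of $\X$ at which $T$ has a finite limit $T(x_0)$. A vector $\eta\in\R^d$ is \emph{locally modal} at $x_0$ if there is $\rho>0$ such that
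\[
\sup\{\eta^\top T(x):x\in\X,\ \delta\leq|x-x_0|\leq\rho\}<\eta^\top T(x_0)\quad\text{for all }0<\delta<\rho .
\]
If this holds with $\rho=\infty$ for some vector $\eta_0$, we call $x_0$ a \emph{peak}. The peak is \emph{nondegenerate} if, moreover, $x_0\in\X$, $T$ is $C^2$ near $x_0$, and the Hessian of $\eta_0^\top T$ at $x_0$ is negative definite.
\end{definition}

Thus a peak is a point at which members of the family can concentrate. We shall use the following condition.
\begin{itemize}
\item[(P)] Every point of some nonempty open subset of $\X$ is a nondegenerate peak.
\end{itemize}
It holds whenever the span of the components of $T$ contains the sufficient statistics of the normal, gamma, beta or Dirichlet family.

\section{Transformed scores and families of convex type}\label{sec:convex}
\noindent
Let $\X$ be an interval and let $T$ be $C^1$. A one-parameter family of transformations with velocity $v$ at the identity has score $(vf)'/f$. For the power transformations $x\mapsto g([g^{-1}(x)]^p)$ of \citet{Vila2025},
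\begin{equation}\label{eq:velocity}
v(x)=g'\bigl(g^{-1}(x)\bigr)\,g^{-1}(x)\log g^{-1}(x).
\end{equation}
We allow any velocity for which $w=hv$ is $C^1$. The score is then
\begin{equation}\label{eq:score}
\mathcal S_\theta w=\frac{(w\,e^{\theta^\top T})'}{h\,e^{\theta^\top T}}=\frac{w'+w\,\theta^\top T'}{h}.
\end{equation}
We require that $w'/h$ and $wT'/h$ be integrable under $\PP_\theta$ and that $\E_\theta[\mathcal S_\theta w]=0$, for all $\theta\in\Theta$. Given $d$ such functions, the \emph{transformed-score estimator} solves the linear system
\begin{equation}\label{eq:system}
\int\mathcal S_\theta w_j\dd F=0,\quad j=1,\ldots,d .
\end{equation}
By Cramer's rule it is a rational estimator, with $Q$ the determinant of the system. This class is unchanged by a $C^1$ change of variable and by an affine change of $\theta$. A translation of $\theta$ is absorbed into $h$ and $w$.

\begin{definition}\label{def:convex}
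The family is of \emph{convex type} if $d=2$ and, after such changes,
\[
f(s;\theta)\propto h(s)\exp\{\theta_1s-\theta_2\varphi(s)\},\quad a<s<b,
\]
where $\varphi$ is $C^1$ and strictly convex, $\varphi\to\infty$ at each finite endpoint, and
\begin{equation}\label{eq:cone}
\Theta=\{\theta:\theta_2>0,\ \theta_1/\theta_2\in\varphi'((a,b))\}.
\end{equation}
\end{definition}

Geometrically, $T$ traces the whole boundary of an unbounded strictly convex set, and \eqref{eq:cone} is the cone of its outer normals.

Take $w_1=1$ and $w_2=s$. Let $\E^*$ and $\Cov^*$ refer to the probability measure proportional to ${\rm d}F/h$. Solving \eqref{eq:system} gives
\begin{equation}\label{eq:estimator}
\widehat\theta_2=\frac{1}{\Cov^*(s,\varphi'(s))},\qquad
\widehat\theta_1=\widehat\theta_2\,\E^*[\varphi'(s)].
\end{equation}

\begin{proposition}\label{prop:convex}
In a family of convex type, \eqref{eq:estimator} is an admissible transformed-score estimator. It lies in $\Theta$ for every sample with two distinct values.
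\end{proposition}

\begin{proof}
For $\theta\in\Theta$, the function $\ell=\theta_1s-\theta_2\varphi$ is strictly concave and has an interior maximum. Hence $e^\ell$ tends to zero at finite endpoints and decays exponentially at infinite ones. So $(1+|s|)e^\ell$ is integrable and vanishes at both ends. Integration by parts on each side of the maximum shows that $(1+|s|)|\ell'|e^\ell$ is integrable. This gives the required integrability and unbiasedness.

Since $\varphi'$ is strictly increasing, the covariance in \eqref{eq:estimator} is positive unless $F$ is a point mass. Also $\E^*[\varphi']\in\varphi'((a,b))$. The claim follows from \eqref{eq:cone}.
\end{proof}

\begin{example}[Recovering known estimators]
For the beta family, take $s=\log\{x/(1-x)\}$, $\varphi(s)=\log(1+e^s)$ and $\theta=(\alpha,\alpha+\beta)^\top$. Then $h=1$, and \eqref{eq:estimator} is the estimator of \citet{Tamae2020}. For the gamma family, $s=\log x$ and $\varphi(s)=e^s$ give the estimator of \citet{YeChen2017}. For the normal family, $\varphi(s)=s^2/2$ gives the ML estimator.
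\end{example}

\section{Localization of rational estimators}\label{sec:local}
\noindent
In this section $m$ is arbitrary. Fix $\theta_0\in\Theta$, a point $x_0$ and a vector $\eta$. Put $B_\rho=\{x\in\X:|x-x_0|<\rho\}$, and let $F_\lambda$ have density proportional to
\[
h(x)\exp\{(\theta_0+\lambda\eta)^\top T(x)\}\,\mathbf 1_{B_\rho}(x).
\]
For small $\rho$ this is a distribution even when $\theta_0+\lambda\eta\notin\overline\Theta$.

\begin{theorem}\label{thm:local}
Let $\widehat\theta$ be a well-defined rational estimator, let $x_0$ be a peak, and let $\eta$ be locally modal at $x_0$. For every sufficiently small $\rho$,
\begin{equation}\label{eq:extrapolate}
\widehat\theta(F_\lambda)-(\theta_0+\lambda\eta)\longrightarrow0\quad\text{as }\lambda\to\infty,
\end{equation}
exponentially fast. In particular, if $\widehat\theta$ is admissible, then $\eta\in\C$.
\end{theorem}

\begin{proof}
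Subtracting a constant from $T$, assume that $T(x_0)=0$. Write $\nu=\PP_{\theta_0}$. The linear spaces
\[
W_\delta=\Bigl\{\int_{B_\delta}H\psi\dd\nu:\ \psi\text{ bounded and measurable}\Bigr\}\subset\R^k
\]
increase with $\delta$, so they equal a fixed space $W$ for all small $\delta$. Choose $\rho$ so small that $W_\rho=W$, that $T$ is bounded on $B_\rho$, and that $\eta$ satisfies Definition \ref{def:peak} with this $\rho$. Set
\[
R=U-\theta_0Q,\qquad y_\lambda=\int_{B_\rho}H\,e^{\lambda\eta^\top T}\dd\nu .
\]
By homogeneity,
\begin{equation}\label{eq:ratio}
\widehat\theta(F_\lambda)-(\theta_0+\lambda\eta)=\frac{R(y_\lambda)-\lambda\eta\,Q(y_\lambda)}{Q(y_\lambda)}.
\end{equation}
We bound the numerator from above and the denominator from below.

\medskip
{\bf Step 1: consistency as a convolution identity.}
Let $\sigma=(\sigma_1,\ldots,\sigma_k)$ be the image under $T$ of the finite vector measure $H\dd\nu$. Its Laplace transform $L(z)=\int He^{z^\top T}\dd\nu$ is holomorphic on the tube where ${\rm Re}\,z$ is near zero. By \eqref{eq:fisher} and homogeneity,
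\[
R(L(z))=z\,Q(L(z))
\]
for real $z$ near zero. The identity extends to the tube, and in particular to purely imaginary $z$.

Define the finite measures $R(\sigma)$ and $Q(\sigma)$ on $\R^d$ by reading each product in the polynomials as a convolution. Uniqueness of Fourier transforms gives
\begin{equation}\label{eq:conv}
R(\sigma)+\nabla[Q(\sigma)]=0
\end{equation}
in the sense of Schwartz distributions on $\R^d$.

\medskip
{\bf Step 2: the numerator.}
Write $\sigma=\sigma^0+\sigma^1$, where $\sigma^0$ is the image of $H\mathbf 1_{B_\rho}\dd\nu$, and put
\[
\Delta=R(\sigma^0)+\nabla[Q(\sigma^0)].
\]
Let $\eta_0$ be a vector for which $x_0$ is a peak. Then $\sigma^0$ is supported in $\{t:\eta_0^\top t\leq0\}$, and $\sigma^1$ is supported in $\{t:\eta_0^\top t\leq-c_0\}$ for some $c_0>0$. Expand the convolutions in \eqref{eq:conv}. Every term that contains a component of $\sigma^1$ is supported in the second half-space. Hence so is $\Delta$, and $0\notin\operatorname{supp}\Delta$.

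On the other hand, $\operatorname{supp}\Delta$ lies in the $q$-fold sum $K+\cdots+K$, where $K$ is the compact closure of $T(B_\rho)$. Since $\eta$ is locally modal, $\eta^\top t<0$ for every nonzero $t\in K$. The same then holds for every nonzero $t$ in the sum. By compactness,
\[
\operatorname{supp}\Delta\subset\{t:\eta^\top t<-c\}\quad\text{for some }c>0 .
\]
Choose a smooth function $\chi$ with compact support in this open half-space and equal to one near $\operatorname{supp}\Delta$. Since $\Delta$ is a sum of finite measures and their first derivatives,
\begin{equation}\label{eq:num}
R(y_\lambda)-\lambda\eta\,Q(y_\lambda)
=\langle\Delta,e^{\lambda\eta^\top t}\rangle
=\langle\Delta,\chi e^{\lambda\eta^\top t}\rangle
=O(\lambda e^{-c\lambda}).
\end{equation}

\medskip
{\bf Step 3: the denominator.}
Let $Z=\{y\in W:Q(y)=0\}$. As $\eta^\top T\leq0$ on $B_\rho$, the points $y_\lambda$ stay in a bounded subset of $W$. The {\L}ojasiewicz inequality (Lemma \ref{lem:classical}(i)) gives constants $c_1,M>0$ such that
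\begin{equation}\label{eq:loj}
|Q(y_\lambda)|\geq c_1\operatorname{dist}(y_\lambda,Z)^M,\quad\lambda\geq0 .
\end{equation}
Put $\varepsilon=c/(2M)$, and choose $\delta<\rho$ such that $\eta^\top T\geq-\varepsilon$ on $B_\delta$. Because $W_\delta=W$, the set
\begin{equation}\label{eq:ball}
\Bigl\{\int_{B_\delta}H\psi\dd\nu:\ |\psi|\leq1/2\Bigr\}
\end{equation}
contains a ball of $W$ centered at zero, of some radius $\kappa>0$. For each such $\psi$, the function
\[
e^{\lambda\eta^\top T}\mathbf 1_{B_\rho}+e^{-\varepsilon\lambda}\psi\,\mathbf 1_{B_\delta}
\]
is positive on $B_\rho$. It is therefore a multiple of a probability density with respect to $\nu$. Since the estimator is well defined, $Q$ has no zero in $W$ within distance $\kappa e^{-\varepsilon\lambda}$ of $y_\lambda$. By \eqref{eq:loj},
\[
|Q(y_\lambda)|\geq c_1\kappa^Me^{-c\lambda/2}.
\]
Together with \eqref{eq:ratio} and \eqref{eq:num}, this proves \eqref{eq:extrapolate}. If $\widehat\theta$ is admissible, then $\eta=\lim\lambda^{-1}\widehat\theta(F_\lambda)\in\C$.
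\end{proof}

For analytic statistics, the conclusion spreads from the peaks to the whole sample space.

\begin{theorem}\label{thm:analytic}
Suppose that $h$, $T$ and $H$ are real analytic, that the Jacobian of $T$ has rank $m$ everywhere, and that (P) holds. If $\widehat\theta$ is admissible, then $\eta\in\C$ whenever $\eta^\top T$ has a nondegenerate local maximum at some point of $\X$.
\end{theorem}

\begin{proof}
The set
\[
\N=\{(x,\eta)\in\X\times\R^d:\nabla(\eta^\top T)(x)=0\}
\]
is an analytic vector bundle over $\X$, and hence a connected analytic manifold. Let $D=\det\{-\nabla^2(\eta^\top T)(x)\}$, and let $\N_-\subset\N$ be the open set where the Hessian is negative definite. For $(x_0,\eta)\in\N_-$, define $y_\lambda$ as before, with $T-T(x_0)$ in place of $T$ and with $\rho$ small. Laplace's expansion (Lemma \ref{lem:classical}(ii)) and homogeneity give
\[
R(y_\lambda)-\lambda\eta\,Q(y_\lambda)\sim(2\pi/\lambda)^{qm/2}D^{-q/2}\sum_{j\geq-1}a_j(x_0,\eta)\lambda^{-j}.
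\]
Each $a_j$, multiplied by a suitable power of $D$, is the restriction of an analytic function on $\N$.

By \eqref{eq:num}, all the $a_j$ vanish when $x_0$ is a peak. By (P), this happens on a nonempty open subset of $\N$. So they vanish on all of $\N_-$, and the numerator in \eqref{eq:ratio} is $O(\lambda^{-j})$ for every $j$.

It remains to bound the denominator from below by a power of $\lambda$. We may assume that the components of $H$ are linearly independent, so that $W=\R^k$ by analyticity. There is then an integer $J$ such that no function $u^\top H$ with $u\neq0$ has a zero Taylor polynomial of degree $J$ at $x_0$. Rescaling $B_\delta$ to the unit ball gives a constant $c_2>0$ such that
\[
\int_{B_\delta}|u^\top H|\dd\nu\geq c_2\,\delta^{m+J}\quad\text{for }|u|=1\text{ and all small }\delta .
\]
The left-hand side is twice the support function of the convex set \eqref{eq:ball}. That set therefore contains the open ball of radius $c_2\delta^{m+J}/2$.

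Take $\delta=\lambda^{-1/2}$. On $B_\delta$, the function $e^{\lambda\eta^\top(T-T(x_0))}$ is bounded below by a positive constant independent of $\lambda$. The argument of Step 3, with this constant in place of $e^{-\varepsilon\lambda}$, yields $|Q(y_\lambda)|\geq c_3\lambda^{-M(m+J)/2}$. Thus \eqref{eq:extrapolate} holds, and $\eta\in\C$.
\end{proof}

\section{Classification of univariate families}\label{sec:class}
\noindent
Let $\X$ be an interval. Besides (P), we use the following conditions.
\begin{itemize}
\item[(R)] $T$ is $C^2$, the vector $T'$ never vanishes, and $\eta^\top T'\neq0$ almost everywhere for each $\eta\neq0$.
\item[(E)] Near each endpoint at which $T$ is unbounded, $he^{\theta^\top T}$ fails to be integrable for some $\theta\in\R^d$.
\end{itemize}
Condition (E) excludes carriers $h$ that decay faster than every exponential of $T$.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and assume (R).
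\begin{enumerate}[(i)]
\item An admissible transformed-score estimator exists if and only if $\Theta=\R^d$ or the family is of convex type.
\item Suppose that $h$ and $T$ are analytic and that (P) and (E) hold. An admissible rational estimator with analytic $H$ exists if and only if $\Theta=\R^d$ or the family is of convex type.
\item If $d\geq3$, $\Theta\neq\R^d$ and (P) holds, there is no admissible rational estimator for any measurable $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Sufficiency in (i) and (ii).}
For a family of convex type, apply Proposition \ref{prop:convex}. The statistics in \eqref{eq:estimator} are analytic if $h$ and $T$ are.

For $\Theta=\R^d$ we use weighted score matching. Let $u$ be a positive, continuous, integrable function that tends to zero at both endpoints. By Lemma \ref{lem:classical}(iii), there is an analytic $\zeta>0$ with
\[
\zeta+|\zeta'|\leq\frac{u\,e^{-|T|^2}}{1+|T'|^2+|T''|}.
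\]
The functions $w_j=\zeta T_j'$ satisfy the integrability and unbiasedness requirements. The matrix of \eqref{eq:system} is $\int(\zeta/h)\,T'T'^\top\dd F$, which is positive definite by (R).

\medskip
For the rest of the proof, let $\Theta\neq\R^d$. Since $\Theta$ is convex, a linear change of $\theta$ gives
\begin{equation}\label{eq:half}
\Theta\subset\{\theta:\theta_d>b_0\},\qquad\C\subset\{\eta:\eta_d\geq0\},
\end{equation}
for some $b_0\in\R$. Write $T=(S,-\varphi)$, where $S$ has $d-1$ components. In the next three steps we assume that an admissible estimator as in (i) or (ii) exists. In case (i), let $V$ be the span of $w_1,\ldots,w_d$, with any fixed norm.

\medskip
{\bf Necessity, Step 1: $\eta^\top T$ is quasiconvex whenever $\eta_d<0$.}
Otherwise there are $x_1<x_2<x_3$ with
\begin{equation}\label{eq:bump}
\eta^\top T(x_2)>\max\{\eta^\top T(x_1),\eta^\top T(x_3)\}.
\end{equation}

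In case (i), fix $\theta_0\in\Theta$. Then $\theta^\lambda=\theta_0+\lambda\eta\notin\Theta$ for large $\lambda$. By Lemma \ref{lem:cert}(ii), there is $w_\lambda\in V$ of norm one such that $w_\lambda\exp(T^\top\theta^\lambda)$ is monotone. Its absolute value on $[x_1,x_3]$ is largest at $x_1$ or $x_3$. By \eqref{eq:bump}, $w_\lambda\to0$ on a neighborhood of $x_2$. A limit point of $w_\lambda$ is a nonzero element of $V$ that vanishes on an interval, contrary to Lemma \ref{lem:cert}(i).

In case (ii), inequality \eqref{eq:bump} persists for all nearby $\eta$, so each of them has a local maximum in $(x_1,x_3)$. The vectors $\eta$ for which $\eta^\top T$ has a degenerate critical point are the critical values of the projection $\N\to\R^d$. By Sard's theorem they form a null set. We may thus assume that the maximum is nondegenerate. This contradicts Theorem \ref{thm:analytic} and \eqref{eq:half}.

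\medskip
{\bf Necessity, Step 2: $d=2$ and the curve is convex.}
By Step 1, $\varphi+c^\top S$ is quasiconvex for all $c\in\R^{d-1}$. Replace $c$ by $\pm tc$, divide by $t$, and let $t\to\infty$. It follows that $c^\top S$ and $-c^\top S$ are both quasiconvex, so $c^\top S$ is monotone. By (R), it is strictly monotone when $c\neq0$. If $d\geq3$, we could choose $c\neq0$ orthogonal to $S(x_1)-S(x_2)$ for two distinct points. Hence $d=2$, and $S$ is strictly monotone.

Regard $\varphi$ as a function of $s=S(x)\in(a,b)$. Given two points, choose $c$ so that $\varphi(s)+cs$ has the same value at both. Quasiconvexity then says that $\varphi$ lies below the chord. So $\varphi$ is convex, and strictly convex by (R).

A convex function is locally Lipschitz, so $S'(x)=0$ would force $T'(x)=0$. Therefore $S'$ never vanishes, and we may use $s$ as the variable, with $T(s)=(s,-\varphi(s))$.

\medskip
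{\bf Necessity, Step 3: the endpoints.}
Write $\varphi'((a,b))=(k_-,k_+)$. At each endpoint, either $T$ has a finite limit, or $|T|\to\infty$ and $T/|T|$ converges. In the latter case the limiting directions at $b$ and $a$ are those of
\[
e_+=(1,-k_+),\qquad e_-=(-1,k_-),
\]
with $e_\pm=(0,-1)$ when $k_\pm$ is infinite. These two vectors are equal or linearly independent. The cone $\{\theta:\theta^\top e_-<0,\ \theta^\top e_+<0\}$ is the right-hand side of \eqref{eq:cone}.

We have $\Theta=\Theta_-\cap\Theta_+$, where $\Theta_\pm$ is the interior of the set of $\theta$ giving integrability near the corresponding endpoint. If $T$ is bounded there, then $\Theta_\pm=\R^2$. If it is unbounded, integrability at $\theta$ implies integrability at every $\theta'$ with $\theta'^\top e_\pm<\theta^\top e_\pm$. So $\Theta_\pm$ is $\R^2$ or a half-plane $\{\theta:\theta^\top e_\pm<\text{constant}\}$.

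If both are half-planes, then $\Theta$ is a translate of \eqref{eq:cone} and the family is of convex type. Otherwise, after replacing $s$ by $-s$ if necessary, $\Theta_+=\R^2$ and $\Theta=\Theta_-$ is a half-plane. If $T$ is unbounded at $b$ and $e_+=e_-$, the family is again of convex type. Two possibilities remain to be excluded:
\begin{enumerate}[(a)]
\item $T$ has a finite limit at $b$;
\item $T$ is unbounded at $b$, $\Theta_+=\R^2$, and $e_+,e_-$ are linearly independent.
\end{enumerate}

Consider case (i). By Lemma \ref{lem:cert}(iii), $we^{\theta^\top T}\to0$ at $b$ for $w\in V$ and $\theta\in\Theta$. This extends to all $\theta\in\R^2$. Under (a) the extension is immediate. Under (b) it holds because the half-plane $\Theta$ contains some $\theta'$ with $\theta'^\top e_+>\theta^\top e_+$.

Now apply Lemma \ref{lem:cert}(ii) at $\theta=(\lambda,b_0)\notin\Theta$. We obtain $w_\lambda$ of norm one such that $w_\lambda(s)e^{\lambda s-b_0\varphi(s)}$ is monotone. It tends to zero at $b$, so its absolute value is nonincreasing. Comparing any point $s$ with a point to its left gives $w_\lambda(s)\to0$ as $\lambda\to\infty$. This is impossible in the finite-dimensional space $V$.

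Consider case (ii). Condition (E) excludes (b). Under (a), the endpoint $b$ is a peak, with $\eta_0=(1,0)$. For large $c$, the function $cs+\varphi(s)$ is strictly increasing near $b$. So $\eta=(c,-1)$ is locally modal at $b$, which contradicts Theorem \ref{thm:local} and \eqref{eq:half}.

\medskip
{\bf Proof of (iii).}
In the interval of peaks there is a point $x_0$ at which $S'$ and $S''$ are linearly independent. Otherwise $S'/|S'|$ would be constant on a subinterval, and since $d-1\geq2$ this would contradict (R). Choose $c$ so that $\varphi+c^\top S$ has first derivative $0$ and second derivative $-1$ at $x_0$. Then $\eta=(c,-1)$ is locally modal at the peak $x_0$, while $\eta\notin\C$. Theorem \ref{thm:local} completes the proof.
\end{proof}

The next result shows that the failures occur often under the model itself. It also shows that selection over a finite grid, as in \citet{Vila2025}, does not prevent them.

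\begin{theorem}\label{thm:half}
Let $d\geq3$ and $\Theta\neq\R^d$. Suppose that $T$ is analytic and that (P) holds. Consider finitely many transformed-score estimators, each defined by $d$ linearly independent analytic functions $w_j$. Let $E_n$ be the event that, for a sample of size $n$, all the estimates exist and lie outside $\overline\Theta$. Then
\begin{equation}\label{eq:halflaw}
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta}\PP_\theta(E_n)\geq\frac12 .
\end{equation}
\end{theorem}

\begin{proof}
Use the coordinates in \eqref{eq:half}. The Wronskian of linearly independent analytic functions has isolated zeros. We may therefore choose a nondegenerate peak $x_0$ at which the Wronskians of $T'$, of $S'$, and of each system $(w_j)$ are nonzero.

Put $\xi=x-x_0$. Each system has a basis of the form $\xi^j+O(\xi^d)$, $0\leq j<d$. Similarly, $\R^d$ has a basis $\omega_0,\ldots,\omega_{d-1}$ with $\omega_l^\top T'=\xi^l+O(\xi^d)$. The last coordinate of $\omega=\omega_{d-1}$ is nonzero, since otherwise the Wronskian of $S'$ would vanish at $x_0$. Hence at least one of $\pm\omega$ is outside $\C$.

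Fix $n\geq d$ and sample from $\theta_0+\lambda\eta_0\in\Theta$, where $\eta_0$ defines the peak. Let $\varepsilon=\{-\lambda\eta_0^\top T''(x_0)\}^{-1/2}$. As $\lambda\to\infty$, the variables $(X_i-x_0)/\varepsilon$ converge in distribution to independent standard normal variables $Z_i$. By Skorokhod's representation we may take the convergence to be almost sure.

Write the unknown in \eqref{eq:system} as $\sum_l\varepsilon^{-l-1}\gamma_l\omega_l$, and multiply equation $j$ by $h(x_0)\varepsilon^{1-j}$. For every candidate, the system converges to
\begin{equation}\label{eq:hankel}
\frac1n\sum_{i=1}^n\Bigl(jZ_i^{j-1}+\sum_{l=0}^{d-1}\gamma_lZ_i^{j+l}\Bigr)=0,\quad0\leq j<d,
\end{equation}
which is almost surely nonsingular. If $\widehat\gamma$ is its solution, every candidate satisfies $\varepsilon^d\widehat\theta\to\widehat\gamma_{d-1}\omega$. By the definition of $\C$ and Fatou's lemma,
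\[
\sup_{\theta\in\Theta}\PP_\theta(E_n)\geq\PP(\widehat\gamma_{d-1}\omega\notin\C).
\]

Now let $n\to\infty$. The population version of \eqref{eq:hankel} has the solution $(0,-1,0,\ldots,0)$, and $\widehat\gamma$ differs from it by $O_p(n^{-1/2})$. Let ${\rm He}_j$ be the monic Hermite polynomials, and combine the equations \eqref{eq:hankel} with the coefficients of ${\rm He}_{d-1}$. Orthogonality and the identity ${\rm He}_d(z)=z\,{\rm He}_{d-1}(z)-{\rm He}_{d-1}'(z)$ give, for $d\geq3$,
\[
(d-1)!\,\widehat\gamma_{d-1}=\frac1n\sum_{i=1}^n{\rm He}_d(Z_i)+O_p(n^{-1}).
\]
By the central limit theorem, each sign of $\widehat\gamma_{d-1}$ has limiting probability $1/2$. This proves \eqref{eq:halflaw}. If both $\omega$ and $-\omega$ are outside $\C$, the limit in \eqref{eq:halflaw} equals one.
\end{proof}

\begin{example}[Adding one parameter to the beta distribution]
The confluent hypergeometric family \citep{Gordy1998} has density proportional to $x^{\alpha-1}(1-x)^{\beta-1}e^{\gamma x}$ on $(0,1)$. Its natural parameter space $(0,\infty)^2\times\R$ is open, so the ML estimator exists almost surely for $n\geq3$. Every point of $(0,1)$ is a nondegenerate peak. By Theorem \ref{thm:main}(iii), there is no admissible rational estimator.

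Moreover, the first two coordinates of $\omega$ satisfy $\omega_\alpha/x_0^2+\omega_\beta/(1-x_0)^2=0$ and are not both zero. They have opposite signs, so $\pm\omega\notin\C$. The worst-case probability that a whole grid fails therefore tends to one.
\end{example}

\begin{example}[Other univariate models]
Theorem \ref{thm:main}(iii) also applies to the generalized inverse Gaussian family and to the quartic exponential family of \citet{Cobb1983}. For the gamma family truncated to $(0,1)$, the statistic $T$ is bounded at one endpoint. The family is not of convex type, and parts (i) and (ii) exclude an admissible estimator.
\end{example}

\section{Families in several variables}\label{sec:multi}
\noindent
Theorem \ref{thm:local} bounds the number of parameters in every dimension. The dimension count below is the one used by \citet{Kuiper1970} for tight immersions.

\begin{corollary}
Suppose that $\Theta$ contains no line and that the family has a nondegenerate peak. If an admissible rational estimator exists, then
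\[
d\leq m(m+3)/2 .
\]
The multivariate normal family attains this bound.
\end{corollary}

\begin{proof}
If $d>m(m+3)/2$, there is $\zeta\neq0$ such that the gradient and Hessian of $\zeta^\top T$ vanish at the peak. Then $\eta_0+t\zeta$ is locally modal for every real $t$, and so it belongs to $\C$. Since $\C$ is a closed cone, $\pm\zeta\in\C$, and $\Theta$ contains a line. For the normal family, the ML estimator is rational and admissible.
\end{proof}

A \emph{hierarchical polynomial model} has density proportional to $\exp(\sum_{\gamma\in\Gamma}\theta_\gamma x^\gamma)$ on $\R^m$. Here $\Gamma$ is a finite set of nonzero multi-indices that contains every nonzero $\gamma'\leq\gamma$ whenever it contains $\gamma$. As always, $\Theta$ is assumed to be nonempty. Examples are Gaussian graphical models, models with normal conditionals, and maximum entropy models with all moments up to a given even order.

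\begin{theorem}\label{thm:poly}
A hierarchical polynomial model has an admissible rational estimator if and only if all its monomials have degree at most two, that is, if and only if it is a Gaussian graphical model with unknown mean.
\end{theorem}

\begin{proof}
Each $x_i^2$ belongs to the model, since otherwise the exponent would be affine in $x_i$ and $\Theta$ would be empty. Thus the origin is a peak, with $\eta_0^\top T=-|x|^2$.

Suppose that an admissible rational estimator exists. For $\gamma\in\Gamma$ with $|\gamma|\geq3$ and any real $t$, the polynomial $-|x|^2+tx^\gamma$ has a strict local maximum at zero. By Theorem \ref{thm:local}, $\C$ contains the whole coordinate axis of $\theta_\gamma$. So the coefficients of degree at least three can be changed arbitrarily without leaving $\Theta$.

If such a $\gamma$ existed, $\Theta$ would contain an exponent equal to $x^\gamma$ plus a polynomial of degree at most two. This exponent tends to infinity on a cone around $(1,\ldots,1)$, so its exponential is not integrable. Hence all degrees are at most two.

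Conversely, write the exponent as $b^\top x-x^\top Kx/2$, where $K$ is positive definite and has prescribed off-diagonal zeros. Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $F$. Let $A$ agree with $\Sigma^{-1}$ at the prescribed positions and vanish elsewhere. With $\tau=\operatorname{tr}\Sigma$ and the Frobenius norm, define
\[
\widehat K=\Sigma^{-1}-A+\tau\|A\|^2I,\qquad\widehat b=\widehat K\mu .
\]
This is a rational function of the first two moments, and its denominator is a power of $\det\Sigma$. It has the prescribed zeros. It satisfies \eqref{eq:fisher}, because $A=0$ under the model. Finally, the smallest eigenvalue of $\widehat K$ is at least
\[
\tau^{-1}-\|A\|+\tau\|A\|^2\geq\frac{3}{4\tau}>0 .\qedhere
\]
\end{proof}

\begin{remark}
Truncation destroys this property. For the normal family on $(0,\infty)^m$ with unknown mean and concentration matrix, the origin is a peak. The exponent $-\sum_ix_i+|x|^2$ is locally modal there and does not belong to $\C$. By Theorem \ref{thm:local}, no admissible rational estimator exists.
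\end{remark}

\section{Admissible transformations for the beta distribution}\label{sec:beta}
\noindent
For the beta family, take $h(x)=1/\{x(1-x)\}$ and $T(x)=(\log x,\log(1-x))$. Then \eqref{eq:score} reads
\[
\mathcal S_\theta w=x(1-x)w'+\{\alpha(1-x)-\beta x\}w .
\]
A transformed-score estimator depends only on the span $V$ of its two functions.

\begin{theorem}\label{thm:beta}
A transformed-score estimator for the beta family is admissible if and only if $V$ has a basis of one of the following forms:
\begin{enumerate}[(i)]
\item $w_1=1$, and $w_2'>0$ almost everywhere;
\item $w_1,w_2>0$, $w_1'\leq0\leq w_2'$, and $w_2'-w_1'>0$ almost everywhere.
\end{enumerate}
In either case, the estimates are finite and positive for every sample that has two distinct values and contains a point where $w_2'>w_1'$.
\end{theorem}

\begin{proof}
{\bf Sufficiency.}
Let $X,Y$ be independent with distribution $F$. In case (i), the system gives
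\[
\widehat\alpha+\widehat\beta=\frac{\E[X(1-X)w_2'(X)]}{\Cov(X,w_2(X))}>0,\qquad
\frac{\widehat\alpha}{\widehat\alpha+\widehat\beta}=\E[X]\in(0,1).
\]
In case (ii), the system is
\[
\begin{pmatrix}\E[(1-X)w_1]&-\E[Xw_1]\\-\E[(1-X)w_2]&\E[Xw_2]\end{pmatrix}
\begin{pmatrix}\alpha\\\beta\end{pmatrix}
=\begin{pmatrix}-\E[X(1-X)w_1']\\\E[X(1-X)w_2']\end{pmatrix}.
\]
Its determinant is
\[
\tfrac12\,\E\bigl[(Y-X)\{w_1(X)w_2(Y)-w_1(Y)w_2(X)\}\bigr],
\]
which is positive because $w_2/w_1$ is strictly increasing. All entries of the inverse matrix are therefore positive. The right-hand side is nonnegative and nonzero, so both estimates are positive. The same calculations apply to the stated samples.

\medskip
{\bf Necessity.}
Apply Lemma \ref{lem:cert}(ii) at $\theta=(0,\beta)$ with $\beta>0$. There is $w\in V$ of norm one such that $w(x)(1-x)^\beta$ is monotone. By Lemma \ref{lem:cert}(iii) at $(1,\beta)$, this function tends to zero at $1$. After a change of sign, it is nonnegative and nonincreasing.

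Letting $\beta\downarrow0$ along a subsequence gives a nonzero, nonnegative, nonincreasing $w_1\in V$. It is positive by Lemma \ref{lem:cert}(i). By symmetry, $V$ also contains a positive nondecreasing function $w_2$. If the two are linearly independent, they have the signs and monotonicity required in (ii).

Otherwise both are constant, and $V$ has a basis $1,w_2$. Up to sign, the determinant of the system is then $\Cov(X,w_2(X))$. It does not vanish on the convex set of compactly supported densities, so we may take it to be positive there. Concentrating $F$ near two points shows that $w_2$ is nondecreasing.

In either situation, $w_1'$ and $w_2'$ cannot both vanish on a set of positive measure. Indeed, for a density carried by that set, $(0,0)$ would solve \eqref{eq:system}. This gives the strict inequalities.
\end{proof}

The case $r=1$ of the following corollary is Proposition 2(i) of \citet{ChenXiao2025}.

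\begin{corollary}\label{cor:r}
Let $(\widehat\alpha_r,\widehat\beta_r)$ be the estimator of \citet{Vila2025}, obtained from $g_1(x)=x$ and $g_2(x)=(1-x^{1/s})^{1/r}$.
\begin{enumerate}[(i)]
\item If $r\geq1$, both estimates are finite and positive for every sample with two distinct values.
\item If $0<r<1$, then $\PP_\theta(\widehat\beta_r<0)>0$ for every $n\geq2$ and every $\theta\in\Theta$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:velocity}, up to constant factors,
\[
w_1(x)=\frac{-\log x}{1-x},\qquad
w_2(x)=\frac{1-x^r}{1-x}\cdot\frac{-\log(1-x^r)}{x^r}.
\]
We have $w_1>0$ and $w_1'<0$. For $r\geq1$, both factors of $w_2$ are positive and nondecreasing, so Theorem \ref{thm:beta} gives (i).

For $r<1$, the power series $(1-x)w_2(x)=1-x^r/2-x^{2r}/6-\cdots$ shows that $w_2'(\delta)<0$ for some small $\delta>0$. Take $X_1=\varepsilon$ and $X_2=\cdots=X_n=\delta$, and let $\varepsilon\downarrow0$. After multiplication by $n/|\log\varepsilon|$, the first equation tends to $\alpha=0$. After multiplication by $n$, the second tends to
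\[
\alpha+(n-1)\,\mathcal S_\theta w_2(\delta)=0 .
\]
The limiting system is nonsingular, and $\widehat\beta_r\to(1-\delta)w_2'(\delta)/w_2(\delta)<0$. By continuity, $\widehat\beta_r<0$ on a nonempty open set of samples.
\end{proof}

In particular, the grid $\{0.1,0.2,\ldots,2.5\}$ of \citet{Vila2025} contains an admissible candidate as soon as two observations differ, although each of its first nine candidates can fail.

\section{Concluding remarks}\label{sec:concl}
\noindent
The gamma, beta and normal families share a geometric property: their sufficient statistics trace complete convex curves in the plane. Among univariate models with at least two parameters and a restricted parameter space, the families of convex type are the only ones for which transformed scores can be made always admissible. Theorem \ref{thm:local} shows that the obstruction with three or more parameters does not come from the linearity of the equations, since it applies to every consistent rational function of sample means.

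The negative results do not cover rules that use projections, case distinctions or special functions of the sample means, such as ML itself. They show that some such ingredient is needed. In the two-parameter case, we do not know whether analyticity and conditions (P) and (E) can be removed from Theorem \ref{thm:main}(ii). In several variables, the classification is complete here only for hierarchical polynomial models, and Theorems \ref{thm:local} and \ref{thm:analytic} give necessary conditions for other families.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:cert}
Suppose that $w_1,\ldots,w_d$ define an admissible transformed-score estimator, and let $V$ be their span.
\begin{enumerate}[(i)]
\item No nontrivial linear combination of the $w_j$ vanishes on an interval.
\item For every $\theta\notin\Theta$, there is a nonzero $w\in V$ such that $we^{\theta^\top T}$ is monotone.
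\item If some $\eta^\top T$ is strictly monotone, then $we^{\theta^\top T}$ tends to zero at both endpoints, for all $w\in V$ and $\theta\in\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise \eqref{eq:system} would be singular for a density carried by that interval.

(ii) Consider the densities that are positive exactly on some compact interval containing a fixed point of $\X$. They form a convex set. By admissibility, the image of this set under $F\mapsto(\int\mathcal S_\theta w_j\dd F)_j$ does not contain zero. Separation in $\R^d$ gives a nontrivial combination $w$ with $\int\mathcal S_\theta w\dd F\geq0$ for all these $F$. Such densities approximate any point mass, so $\mathcal S_\theta w\geq0$ everywhere. The claim follows from \eqref{eq:score}.

(iii) The derivative of $we^{\theta^\top T}$ is integrable and has integral zero. Hence this function has the same finite limit $l(\theta)$ at both endpoints. If $l(\theta)\neq0$, then for small $t>0$ the function $e^{t\eta^\top T}$ tends to $l(\theta+t\eta)/l(\theta)$ at both endpoints. This contradicts strict monotonicity.
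\end{proof}

\begin{lemma}\label{lem:classical}
The following classical facts hold.
\begin{enumerate}[(i)]
\item Let $Q$ be a real polynomial on a Euclidean space, with nonempty zero set $Z$. On each bounded set there are $c,M>0$ such that $|Q(y)|\geq c\operatorname{dist}(y,Z)^M$.
\item Let $u$ and $\phi$ be smooth near $x_0\in\R^m$, and let $\phi$ have a nondegenerate local maximum at $x_0$. For every sufficiently small ball $B$ centered at $x_0$,
\[
\int_Bu\,e^{\lambda\{\phi-\phi(x_0)\}}\dd x\sim\frac{(2\pi/\lambda)^{m/2}}{\sqrt{\det\{-\nabla^2\phi(x_0)\}}}\sum_{j\geq0}c_j\lambda^{-j}\quad\text{as }\lambda\to\infty .
\]
Each $c_j$ is a universal polynomial in the entries of $\{\nabla^2\phi(x_0)\}^{-1}$ and the derivatives of $u$ and $\phi$ at $x_0$.
\item For every positive continuous function $\epsilon$ on an open interval, there is an analytic $\zeta>0$ with $\zeta+|\zeta'|\leq\epsilon$.
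\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the {\L}ojasiewicz inequality \citep[Corollary 2.6.7]{BCR1998}. Part (ii) is Laplace's method; see \citet[Theorem 7.7.5]{Hormander1990}.

For (iii), let $(\chi_j)$ be a locally finite smooth partition of unity with compact supports. For sufficiently small $\varepsilon_j>0$, the positive function $\zeta_0=\sum_j\varepsilon_j\chi_j$ satisfies $\zeta_0+|\zeta_0'|\leq\epsilon/2$. By \citet[Lemma 6]{Whitney1934}, a $C^1$ function and its derivative can be approximated by an analytic function and its derivative within any prescribed positive continuous error. Take $\zeta$ analytic with $|\zeta-\zeta_0|+|\zeta'-\zeta_0'|<\zeta_0$.
\end{proof}

\end{document}
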